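# Quadratic Growth in Optimal Control with Control and Endpoint Constraints under a Second-Order Hypothesis on Abnormal Multipliers

Claude

*Autonomous unpublished manuscript*

We characterize weak and bounded strong quadratic growth of the cost by second-order conditions, for optimal control problems of ordinary differential equations with control and endpoint constraints. The control constraints are required to satisfy a local error bound at almost every time. The endpoint multipliers may be nonunique and abnormal, provided that each abnormal multiplier minimizing the Hamiltonian either is nondegenerate or has index at least equal to the corank. For every positive corank, an example shows that this index bound cannot be lowered.

## 1. Introduction

This paper concerns the equivalence between quadratic growth of the cost and second-order conditions, for optimal control problems with constraints on the control and on both endpoints of the state. Our aim is to extend this equivalence to trajectories at which the endpoint constraints are not qualified to first order.

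Bonnans and Osmolovskiĭ [8, Thm. 5.5] proved that weak quadratic growth is equivalent to local quadratic growth of the Hamiltonian together with coercivity of the second variation on the critical cone. They allow linearly dependent gradients of the active control constraints. They assume, however, Robinson's condition and a special qualification condition that makes the endpoint multiplier unique. Bonnans, Dupuis and Pfeiffer [7] treated bounded strong growth with state and mixed constraints, and their converse statement also rests on qualification hypotheses. See [12] for necessary conditions under positive linear independence, and [13] for a recent account of sufficient conditions.

The approach of Levitin, Milyutin and Osmolovskiĭ [10] needs no qualification of the endpoint constraints. For linearly independent gradients of the control constraints, it gives a no-gap pair of conditions for the growth of the *violation function*, see Osmolovskiĭ [11]. This property is stronger than growth of the cost on the feasible set. The two are usually identified by means of a linear error bound for the constraints, as in the finite dimensional result of [6]. Such a bound generally fails at an abnormal trajectory.

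For abnormal problems, Arutyunov [3, 4] obtained necessary conditions involving the index of the second variation, and showed that under 2-normality their gap with the sufficient conditions is minimal. The comparison of index and corank also underlies the work of Agrachev and Sarychev [2], and of Agrachev and Motta [1]. We are not aware of a characterization of quadratic growth of the cost at abnormal trajectories of control constrained problems.

Our main result, Theorem 6.2, gives such a characterization, for both weak and bounded strong growth. It has two hypotheses.

* The control constraints satisfy a local error bound at almost every time, with no uniformity in time.
* No abnormal multiplier minimizing the Hamiltonian is *both* degenerate and of index less than the corank. Degenerate means that its Hamiltonian lacks quadratic growth or that its second variation has a Jacobi direction. The conditions on the Hamiltonian are local for weak growth, and refer to all bounded sets of controls for bounded strong growth.

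Robinson's condition alone implies both hypotheses, so that [8, Thm. 5.5] is a special case. The second hypothesis also holds at many abnormal trajectories, for instance for control affine systems of step two with regular endpoint constraints (Corollary 6.4). When it fails we give no characterization. Examples show that the data entering the second-order conditions may then be unable to distinguish a minimum with quadratic growth from a nonoptimal trajectory.

Section 2 states the problem and expands the cost and constraints. Section 3 defines the second variation. Section 4 characterizes the growth of the violation function. Section 5 contains the main step: if the cost grows and the violation function does not, a penalization produces an abnormal multiplier of small index. Section 6 gives the main theorem, its consequences and the examples.

## 2. Growth conditions and expansions

### 2.1. The problem

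Let $T>0$, and let $\ell$, $f$, $\phi$, $\Phi$ and $g$ be $C^2$ mappings, with $\Phi:\mathbb R^{2n}\to\mathbb R^r$ and $g:\mathbb R^m\to\mathbb R^q$. Set
$$U:=\{a\in\mathbb R^m;\ g(a)\le0\},\qquad K:=\{0\}_{\mathbb R^{r_1}}\times\mathbb R_-^{r-r_1}.$$
For $w=(u,y)\in L^\infty(0,T;\mathbb R^m)\times W^{1,\infty}(0,T;\mathbb R^n)$, write $\eta=(y(0),y(T))$. The problem is
$$\operatorname{Min}\ J(w):=\int_0^T\ell(u,y)\,dt+\phi(\eta);\qquad \dot y=f(u,y),\quad u(t)\in U\ \text{a.e.},\quad \Phi(\eta)\in K. \tag{P}$$
We fix a feasible point $\bar w=(\bar u,\bar y)$ and consider, for feasible $w$, the inequality
$$J(w)\ge J(\bar w)+\alpha\|w-\bar w\|_2^2. \tag{1}$$
As in [8], *weak quadratic growth* means that (1) holds, for some $\alpha>0$, when $\|w-\bar w\|_\infty$ is small. *Bounded strong quadratic growth* means that, for each bound on $\|u\|_\infty$, there is $\alpha>0$ such that (1) holds when $\|y-\bar y\|_\infty$ is small. If $\|u-\bar u\|_1$ is also required to be small, we speak of *Pontryagin quadratic growth*.

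Only states uniformly close to $\bar y$ matter. We therefore discard the inactive endpoint constraints, so that $\Phi(\bar\eta)=0$. After multiplying $f$ by a cutoff function of $y$, we may also assume that each $x=(u,y_0)\in X_\infty:=L^\infty\times\mathbb R^n$ determines a trajectory $w$ on $[0,T]$. Let $\|\cdot\|$ be the Hilbert norm of $X_2:=L^2\times\mathbb R^n$, and let $\|x\|_1:=\|u\|_1+|y_0|$. Define
$$\Psi(x)=(\Psi_0(x),G(x)):=(J(w)-J(\bar w),\Phi(\eta)),\qquad \hat K:=\mathbb R_-\times K.$$
The mapping $\Psi$ is $C^2$ on $X_\infty$, and Lipschitz for $\|\cdot\|_1$ on bounded subsets of $X_\infty$. The *violation function* is
$$\sigma(x):=\operatorname{dist}(\Psi(x),\hat K).$$

For $\rho>0$, set
$$U_\rho(t):=\{a\in U;\ |a-\bar u(t)|\le\rho\},\qquad X(\rho):=\{x;\ u(t)\in U_\rho(t)\text{ a.e.}\}.$$
The set $X(\rho)$ is closed in $X_2$. Consider the following two conditions, each understood for some $\alpha>0$ and all $x\in X(\rho)$ with $\|x-\bar x\|$ small enough:
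$$\Psi_0(x)\ge\alpha\|x-\bar x\|^2\quad\text{if } G(x)\in K, \tag{$G_\rho$}$$
$$\sigma(x)\ge\alpha\|x-\bar x\|^2. \tag{$V_\rho$}$$
Clearly $(V_\rho)$ implies $(G_\rho)$. By Gronwall's lemma, applied forward and backward in time, $\|w-\bar w\|_2$ and $\|x-\bar x\|$ are equivalent on bounded subsets of $X_\infty$. Hence weak quadratic growth means that $(G_\rho)$ holds for some $\rho$, and Pontryagin quadratic growth that it holds for all $\rho$.

We use standard measurable selection theorems [14, Ch. 14]. We also use Lyapunov's convexity theorem in the following form: if $F$ is an integrable vector function and $\tau\in[0,1]$, there is a measurable set $B$ with $\operatorname{meas}B=\tau T$ and $\int_BF=\tau\int_0^TF$.

### 2.2. Expansion of the cost and constraints

For a row vector $\lambda=(\lambda_0,\mu)$ of dimension $1+r$, set
$$H^\lambda(u,y,p):=\lambda_0\ell(u,y)+pf(u,y),\qquad \Phi^\lambda:=\lambda_0\phi+\mu\Phi.$$
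The costate $p_x^\lambda$ at $x\in X_\infty$ solves $-\dot p=H^\lambda_y(u,y,p)$, $p(T)=\Phi^\lambda_{y_T}(\eta)$. It is linear in $\lambda$. We can thus define a function $h_x$ with values in $\mathbb R^{1+r}$, and a matrix $b_x$, by
$$\begin{aligned}\lambda h_x(t,a)&=H^\lambda(a,y(t),p_x^\lambda(t))-H^\lambda(u(t),y(t),p^\lambda_x(t)),\\ \lambda b_x&=p^\lambda_x(0)+\Phi^\lambda_{y_0}(\eta).\end{aligned}$$
For $x'=(u',y_0')$, let
$$L_x(x'):=\int_0^Th_x(t,u'(t))\,dt+b_x(y_0'-y_0).$$
We omit the subscript $x$ when $x=\bar x$. The symbols $h_u$, $h_{uu}$, $g'$ and $g''$ denote derivatives with respect to the control at $\bar u(t)$.

For a direction $e=(v,z_0)\in X_2$, let $z$ solve $\dot z=f_y(\bar w)z+f_u(\bar w)v$, $z(0)=z_0$. The derivative $\Psi'(\bar x)$ extends to $X_2$ as
$$Ae:=\int_0^Th_uv\,dt+bz_0.$$
Define a quadratic mapping $Q:X_2\to\mathbb R^{1+r}$ by
$$\lambda Q(e)=\int_0^T\Big[H^\lambda_{uy}(\bar w,p^\lambda)(v,z)+\tfrac12H^\lambda_{yy}(\bar w,p^\lambda)(z,z)\Big]dt+\tfrac12(\Phi^\lambda)''(\bar\eta)(z(0),z(T))^2. \tag{2}$$
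It is continuous for $\|\cdot\|_1$. It is also sequentially weakly continuous on $X_2$, since weak convergence of $e$ implies uniform convergence of $z$.

The next lemma is a version of [8, Lemma 2.13] with a moving base point.

**Lemma 2.1.** *Let $x$ and $x'$ remain in a bounded subset of $X_\infty$, and set $R(x,x'):=\Psi(x')-\Psi(x)-L_x(x')$. Then*

(i) $R(x,x')=O(\|y'-y\|_\infty\|x'-x\|_1)=O(\|x'-x\|_1^2)$;

(ii) *$R(x,x')=Q(x'-x)+o(\|x'-x\|^2)$ when $x$ and $x'$ tend to $\bar x$ in $X_2$.*

**Proof.** Fix $\lambda$, and write $p=p_x^\lambda$, $\delta u=u'-u$ and $\delta y=y'-y$. Integrating $p\,\delta\dot y$ by parts gives
$$\begin{aligned}\lambda R(x,x')={}&\int_0^T\big[H^\lambda(u',y',p)-H^\lambda(u',y,p)-H_y^\lambda(u,y,p)\delta y\big]dt\\&+\Phi^\lambda(\eta')-\Phi^\lambda(\eta)-(\Phi^\lambda)'(\eta)(\eta'-\eta).\end{aligned}$$
By Taylor's formula, this is the expression (2) with $(v,z)$ replaced by $(\delta u,\delta y)$ and the second derivatives replaced by averages along segments. The averages are bounded and $\|\delta y\|_\infty=O(\|x'-x\|_1)$, which proves (i).

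In case (ii), the averages converge to the coefficients of (2), in $L^2$ for those under the integral. Similarly, $\delta y$ solves a linear equation whose coefficients are bounded and converge in $L^2$ to $f_y(\bar w)$ and $f_u(\bar w)$. By Gronwall's lemma, $\delta y$ differs uniformly by $o(\|x'-x\|)$ from the linearized state associated with $x'-x$. This proves (ii). □

## 3. Control constraints with a pointwise error bound

From now on we make the following assumption:
$$\text{for a.a. } t \text{ there is } \kappa_t \text{ such that }\operatorname{dist}(a,U)\le\kappa_t|g(a)_+|\text{ for all } a \text{ near }\bar u(t). \tag{EB}$$
Neither the constant nor the neighborhood has to be uniform in $t$. The assumption holds if $g$ is affine, or if the Mangasarian–Fromovitz condition holds at $\bar u(t)$ for a.a. $t$.

### 3.1. Multipliers and second variation

Let $\hat K^-$ be the polar cone of $\hat K$. It consists of the $\lambda$ with $\lambda_0\ge0$ and $\mu_i\ge0$ for $i>r_1$. Consider the relations
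$$\lambda\in\hat K^-,\qquad\lambda b=0,\qquad \lambda h(t,a)\ge\beta|a-\bar u(t)|^2\quad\text{for all } a\in U_\rho(t),\text{ a.a. } t. \tag{3}$$
We introduce three sets:

* $M(\rho)$ is the closed convex cone of the $\lambda$ satisfying (3) with $\beta=0$;
* $M^+(\rho)$ is the set of those satisfying (3) with some $\beta>0$;
* $M_\alpha(\rho)$ is the compact convex set of those satisfying (3) with $\beta=\alpha$ and $|\lambda|\le1$.

By a *multiplier* we mean an element of some $M(\rho)$, so that a local minimum condition for the Hamiltonian is always included. A multiplier is *abnormal* if $\lambda_0=0$ and $\mu\ne0$.

Let $I_t:=\{i;\ g_i(\bar u(t))=0\}$, and define
$$\begin{aligned}T_t&:=\{v\in\mathbb R^m;\ g_i'v\le0,\ i\in I_t\},\\ T^2_t(v)&:=\{\xi\in\mathbb R^m;\ g_i'\xi+\tfrac12g_i''(v,v)\le0\text{ for all } i\in I_t\text{ with } g'_iv=0\}.\end{aligned}$$
The *critical cone* is the closed convex cone
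$$C:=\{e=(v,z_0)\in X_2;\ v(t)\in T_t\text{ a.e.},\ Ae\in\hat K\}.$$
For a multiplier $\lambda$, set
$$\begin{aligned}\Lambda_t(\lambda)&:=\{\nu\ge0;\ \nu g(\bar u(t))=0,\ \lambda h_u+\nu g'=0\},\\ \omega_\lambda(t,v)&:=\tfrac12\sup_{\nu\in\Lambda_t(\lambda)}(\lambda h_{uu}+\nu g'')(v,v).\end{aligned}$$

**Lemma 3.1.** *Let $\lambda$ be a multiplier. For a.a. $t$, the set $\Lambda_t(\lambda)$ is nonempty, and every $v\in T_t$ satisfies $\lambda h_uv\ge0$ and $T_t^2(v)\ne\emptyset$. If moreover $\lambda h_uv=0$, then*
$$\omega_\lambda(t,v)=\min_{\xi\in T_t^2(v)}\big\{\lambda h_u\xi+\tfrac12\lambda h_{uu}(v,v)\big\}\ge0. \tag{4}$$
*If $(v,z_0)\in C$, then $\lambda h_uv(t)=0$ a.e.*

**Proof.** Fix a time at which (EB) and the minimum condition hold, and let $v\in T_t$. Since $|g(\bar u(t)+sv)_+|=O(s^2)$ as $s\downarrow0$, there are points $\bar u(t)+sv+s^2\xi_s\in U$ with $\xi_s$ bounded. Hence $\lambda h_uv\ge0$, and Farkas' lemma gives $\Lambda_t(\lambda)\ne\emptyset$. Every cluster point of $\xi_s$ belongs to $T_t^2(v)$.

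For any $\xi\in T^2_t(v)$, (EB) gives points $\bar u(t)+sv+s^2\xi+o(s^2)$ in $U$. If $\lambda h_uv=0$, the expression in braces in (4) is therefore nonnegative. In that case every $\nu\in\Lambda_t(\lambda)$ vanishes at the indices with $g_i'v<0$, so the equality in (4) is linear programming duality.

Finally, for $e\in C$, the nonnegative function $\lambda h_uv$ has integral $\lambda Ae\le0$. □

The *second variation* associated with a multiplier is thus well defined on $C$:
$$\Omega_\lambda(e):=\int_0^T\omega_\lambda(t,v(t))\,dt+\lambda Q(e)\in(-\infty,+\infty]. \tag{5}$$

### 3.2. Simple critical directions

For $e=(v,z_0)\in C$ and $j\ge1$, let $E_j(v)$ be the measurable set of times at which:

* $|v(t)|\le j$;
* $\operatorname{dist}(a,U)\le j|g(a)_+|$ whenever $|a-\bar u(t)|<1/j$;
* none of the numbers $g_i(\bar u(t))$, $1\le i\le q$, and $g_i'v(t)$, $i\in I_t$, lies in $(-1/j,0)$.

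These sets increase to a set of full measure. We call $e$ *simple* if $v$ vanishes outside some $E_j(v)$. For such $e$, let $\Xi(e)$ be the convex set of those $\xi\in L^\infty$ that vanish where $v$ does and satisfy $\xi(t)\in T_t^2(v(t))$ a.e. For any $e\in X_\infty$ and $\xi\in L^\infty$, set
$$D(e,\xi):=\int_0^T\big[h_u\xi+\tfrac12h_{uu}(v,v)\big]dt+Q(e)=A(\xi,0)+\tfrac12\Psi''(\bar x)(e,e).$$
The second equality follows from Lemma 2.1(ii). Part (ii) of the next lemma is a density argument of a kind familiar for polyhedric sets, see [15].

**Lemma 3.2.** (i) *Let $e$ be simple. Then $\Xi(e)\neq\emptyset$, and $\Omega_\lambda(e)=\inf_{\xi\in\Xi(e)}\lambda D(e,\xi)$ for every multiplier $\lambda$. For each $\xi\in\Xi(e)$ there are points $x_s=\bar x+se+s^2(\xi,0)+o(s^2)$ in $X_\infty$, with controls taking values in $U$. They satisfy*
$$\Psi(x_s)=sAe+s^2D(e,\xi)+o(s^2),\qquad s\downarrow0. \tag{6}$$

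(ii) *Every $e\in C$ is the limit in $X_2$ of simple directions $e_j$ such that, for all multipliers $\lambda$,*
$$\Omega_\lambda(e_j)\le\Omega_\lambda(e)+|\lambda|\,|Q(e_j)-Q(e)|.$$

**Proof.** (i) On $E_j(v)$, the points $\xi_s$ in the proof of Lemma 3.1 are bounded uniformly in $t$. A measurable selection gives some $\xi^0\in\Xi(e)$. Let $\xi^*(t)$ be a measurable minimizer in (4), equal to zero where $v(t)=0$. Let $\xi^l$ equal $\xi^*$ where $|\xi^*|\le l$, and $\xi^0$ elsewhere. By (4) and dominated convergence, $\lambda D(e,\xi^l)\to\Omega_\lambda(e)$. Together with (4), this proves the formula for $\Omega_\lambda(e)$.

For $\xi\in\Xi(e)$, we have $|g(\bar u+sv+s^2\xi)_+|=o(s^2)$ uniformly on $E_j(v)$. A measurable projection onto $U$ gives the control of $x_s$, and (6) is Taylor's formula.

(ii) Write $E_j=E_j(v)$, and set $S\chi:=\int_0^T\chi h_uv\,dt$ for $\chi\in L^\infty(0,T)$. The images under $S$ of the functions vanishing outside $E_j$ are increasing subspaces, whose union is dense in the range of $S$. This range is finite dimensional, so it equals one of these subspaces, say for $j=j_0$.

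Since $S(1-\mathbf 1_{E_j})\to0$, there are functions $\chi_j$ vanishing outside $E_{j_0}$ such that $\delta_j:=\|\chi_j\|_\infty\to0$ and $S(\mathbf 1_{E_j}+\chi_j)=S1$. Set
$$e_j:=(1+\delta_j)^{-1}\big((\mathbf 1_{E_j}+\chi_j)v,\ z_0\big).$$
Then $e_j\to e$ and $Ae_j=(1+\delta_j)^{-1}Ae\in\hat K$. For large $j$, the control of $e_j$ is $v$ multiplied by a factor that lies in $[\frac12,1]$ on $E_j$ and vanishes elsewhere. So $e_j$ is simple. The inequality holds because $\omega_\lambda(t,v(t))\ge0$ and $\omega_\lambda(t,\cdot)$ is positively homogeneous of degree two. □

## 4. Quadratic growth of the violation function

The second-order condition of this paper is the following:
$$\begin{cases}\text{There is }\alpha>0\text{ such that } M_\alpha(\rho)\ne\emptyset\text{ and}\\ \displaystyle\sup_{\lambda\in M_\alpha(\rho)}\Omega_\lambda(e)\ge\alpha\|e\|^2\quad\text{for all } e\in C.\end{cases} \tag{$S_\rho$}$$
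We show in Proposition 4.3 that it is equivalent to $(V_\rho)$. For linearly independent gradients of the active control constraints, results of this type are due to Osmolovskiĭ, see [10, 11].

We first reduce to finitely many multipliers, using a relative interior point as in [8, Lemma 2.4].

**Lemma 4.1.** *If $(S_\rho)$ holds with constant $\alpha$, there are $\lambda^1,\dots,\lambda^N\in M_\alpha(\rho)$ such that $\max_j\Omega_{\lambda^j}(e)\ge\frac12\alpha\|e\|^2$ on $C$.*

**Proof.** Let $\lambda^*$ be in the relative interior of $M_\alpha(\rho)$. Choose $\varepsilon>0$ such that $M_\alpha(\rho)$ contains the points of its affine hull within distance $\varepsilon$ of $\lambda^*$. For $\tau\in(0,1)$, take a finite $\tau\varepsilon$-net $\{\hat\lambda^j\}$ in $M_\alpha(\rho)$, and set $\lambda^j:=(1-\tau)\hat\lambda^j+\tau\lambda^*$.

For each $\lambda\in M_\alpha(\rho)$ there are then $j$ and $\lambda'\in M_\alpha(\rho)$ with $\lambda^j=(1-\tau)\lambda+\tau\lambda'$. By (4), $\omega_\lambda$ is nonnegative and concave in $\lambda$ along critical directions. Hence
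$$\Omega_{\lambda^j}(e)\ge(1-\tau)\Omega_\lambda(e)-\tau|Q(e)|.$$
It suffices to take $\tau$ small. □

We call $x_k\in X(\rho)$ a *flat sequence with direction $e$* if
$$0<s_k:=\|x_k-\bar x\|\to0,\qquad\sigma(x_k)=o(s_k^2),\qquad (x_k-\bar x)/s_k\rightharpoonup e\ \text{ in } X_2.$$
Condition $(V_\rho)$ fails if and only if $X(\rho)$ contains a flat sequence.

To pass to the limit without convexity we use Fatou's lemma in several dimensions [5]. It states the following. Let $F_k\in L^1(0,T;\mathbb R^{n'})$ have uniformly integrable negative parts and convergent integrals. Then there is an integrable $F$ such that $F(t)$ is a cluster point of $F_k(t)$ for a.a. $t$, and $\int F\le\lim\int F_k$ componentwise.

**Lemma 4.2.** *Let $x_k$ be a flat sequence with direction $e$. Let $\lambda^1,\dots,\lambda^N$, $N\ge1$, be multipliers and $\beta>0$ be such that*
$$\lambda^jh(t,u_k(t))\ge\beta|u_k(t)-\bar u(t)|^2\quad\text{a.e., for all } j \text{ and all large } k.$$
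*Then $e\in C\setminus\{0\}$, and there are $e^l\in C$ with $\|e^l\|\le1$, $e^l\rightharpoonup e$ and*
$$\limsup_{l\to\infty}\Big[\max_j\Omega_{\lambda^j}(e^l)+\beta\big(1-\|e^l\|^2\big)\Big]\le0. \tag{7}$$

**Proof.** Write $e=(v,z_0)$ and $v_k:=(u_k-\bar u)/s_k$, so that $\|v_k\|_2^2\to1-|z_0|^2$. By Lemma 2.1 and the weak continuity of $Q$,
$$\Psi(x_k)=L(x_k)+s_k^2Q(e)+o(s_k^2),\qquad L(x_k)=A(x_k-\bar x)+O(s_k^2).$$
Hence $Ae\in\hat K$. Also $\lambda^j\Psi(x_k)\le|\lambda^j|\sigma(x_k)=o(s_k^2)$. The nonnegative functions
$$\gamma_k^j(t):=s_k^{-2}\lambda^jh(t,u_k(t))-\beta|v_k(t)|^2$$
therefore satisfy, along a subsequence,
$$0\le\lim_k\int_0^T\gamma_k^j\,dt\le-\lambda^jQ(e)-\beta(1-|z_0|^2). \tag{8}$$
In particular $e\ne0$.

Take a sequence $\varphi_1,\varphi_2,\dots$ with dense span in $L^2(0,T;\mathbb R^m)$, starting with the $r+1$ rows of $h_u$. For $l>r$, apply Fatou's lemma to
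$$F_k:=\big(\gamma_k^1,\dots,\gamma_k^N,\ v_k,\ |v_k|^2,\ \pm\varphi_1\cdot v_k,\dots,\pm\varphi_l\cdot v_k\big).$$
The components linear in $v_k$ are uniformly integrable, since $v_k$ is bounded in $L^2$. Denote the first components of the resulting function by $\gamma^{1,l},\dots,\gamma^{N,l},v^l$, and set $e^l:=(v^l,z_0)$. Then
$$\|v^l\|_2^2\le1-|z_0|^2,\qquad\int_0^T\varphi_i\cdot(v^l-v)\,dt=0\quad(i\le l).$$
So $\|e^l\|\le1$, $Ae^l=Ae$ and $e^l\rightharpoonup e$.

For a.a. $t$, consider a subsequence along which $F_k(t)$ converges to the selected cluster point. Since $\bar u(t)+s_kv_k(t)\in U$, we get $v^l(t)\in T_t$. Thus $e^l\in C$, and $e\in C$ because $C$ is weakly closed. For any $\nu\in\Lambda_t(\lambda^j)$,
$$\lambda^jh(t,u_k)\ge\lambda^jh(t,u_k)+\nu g(u_k)=\tfrac12s_k^2(\lambda^jh_{uu}+\nu g'')(v_k,v_k)+o(s_k^2).$$
It follows that $\omega_{\lambda^j}(t,v^l)\le\gamma^{j,l}+\beta|v^l|^2$. Integrating and using (8), we obtain
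$$\Omega_{\lambda^j}(e^l)+\beta(1-\|e^l\|^2)\le\lambda^j\big(Q(e^l)-Q(e)\big)\to0.\qquad\square$$

**Proposition 4.3.** *Under* (EB), *for every $\rho>0$, conditions $(S_\rho)$ and $(V_\rho)$ are equivalent.*

**Proof.** Assume $(S_\rho)$. If $X(\rho)$ contained a flat sequence, Lemma 4.2 would apply to the multipliers of Lemma 4.1, with $\beta=\alpha/2$. The bracket in (7) would be at least $\beta$, which is impossible. So $(V_\rho)$ holds.

Conversely, assume $(V_\rho)$ with constant $\alpha$, and let $e$ be simple. Let $\mathcal S\subset\mathbb R^{1+r}\times\mathbb R$ be the set of pairs
$$(\theta,\gamma)=\Big(D(e,\xi)+b\zeta+\tau\int_0^Th(t,u(t))\,dt-\pi,\ \ \|e\|^2+\tau\|u-\bar u\|_2^2\Big),$$
where $\xi\in\Xi(e)$, $\zeta\in\mathbb R^n$, $\tau\ge0$, $\pi\in\hat K$ and $u(t)\in U_\rho(t)$ a.e. This set is convex by Lyapunov's theorem.

We claim that $|\theta|\ge\alpha\gamma$ on $\mathcal S$. For small $s>0$, choose a set $B_s$ of measure $\tau s^2T$ carrying the fraction $\tau s^2$ of the integrals of $h(t,u(t))$ and $|u-\bar u|^2$. In the point $x_s$ of Lemma 3.2, replace the control by $u$ on $B_s$, and add $s^2\zeta$ to the initial state. The new point $x_s'$ belongs to $X(\rho)$, and
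$$\|x_s'-\bar x\|^2=s^2\gamma+o(s^2),\qquad L(x_s')=L(x_s)+s^2\Big(b\zeta+\tau\int_0^Th(t,u)\,dt\Big)+O(s^3).$$
Both $(x_s'-\bar x)/s$ and $(x_s-\bar x)/s$ tend to $e$ for $\|\cdot\|_1$. Lemma 2.1(ii) and (6) then give
$$\Psi(x_s')=sAe+s^2\pi+s^2\theta+o(s^2).$$
Since $sAe+s^2\pi\in\hat K$, we have $\sigma(x'_s)\le s^2|\theta|+o(s^2)$, and the claim follows.

Separate $\mathcal S$ from the open convex cone $\{|\theta|<\alpha\gamma\}$. We get $(\lambda,\beta)\ne0$ with $\alpha|\lambda|\le\beta$ and $\lambda\theta\ge\beta\gamma$ on $\mathcal S$. Then $\beta>0$, and we normalize to $\beta=\alpha$. As $\pi$, $\zeta$ and $\tau$ range over cones, we obtain $\lambda\in\hat K^-$, $\lambda b=0$, and
$$\int_0^T\big[\lambda h(t,u)-\alpha|u-\bar u|^2\big]dt\ge0\quad\text{whenever } u(t)\in U_\rho(t)\text{ a.e.}$$
By measurable selection, $\lambda\in M_\alpha(\rho)$. Moreover $\lambda D(e,\xi)\ge\alpha\|e\|^2$ for all $\xi\in\Xi(e)$, that is, $\Omega_\lambda(e)\ge\alpha\|e\|^2$.

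Since $e=0$ is simple, $M_\alpha(\rho)$ is nonempty. Lemma 3.2(ii) extends the inequality in $(S_\rho)$ from simple directions to $C$. □

## 5. Abnormal multipliers

We now examine the case where $(G_\rho)$ holds and $(V_\rho)$ fails. The main result of the section is Proposition 5.4.

### 5.1. Index, corank and Jacobi directions

We call $a\in U$ *regular* if the Jacobian of the constraints active at $a$ has constant rank near $a$ in $\mathbb R^m$. This is so if no constraint is active, if the active gradients are linearly independent, or if $g$ is affine. We do not assume that $\bar u(t)$ is regular. Set
$$N_t:=\begin{cases}\{v\in\mathbb R^m;\ g_i'v=0,\ i\in I_t\}&\text{if }\bar u(t)\text{ is regular},\\ \{0\}&\text{otherwise},\end{cases}$$
and $\mathcal N:=\{(v,z_0)\in X_2;\ v(t)\in N_t\text{ a.e.}\}$. Note that $\mathcal N\cap\operatorname{Ker}A\subset C$.

**Definition 5.1.** The *corank* $c$ is the codimension of $G'(\bar x)\mathcal N$ in $\mathbb R^r$. The *index* $\operatorname{ind}\lambda$ of a multiplier is the supremum of the dimensions of the subspaces of $\mathcal N\cap\operatorname{Ker}A$ on which $\Omega_\lambda$ is negative definite.

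A *Jacobi direction* of $\lambda$ is an element $e\in C\setminus\{0\}$ such that
$$\Omega_\lambda(d)\ge\lambda Q(d-e)\quad\text{for all } d\in C, \tag{9}$$
and such that $\Omega_\lambda(e^l)\to0$ for some sequence $e^l\in C$ converging weakly to $e$.

**Remark 5.2.** Suppose that $\Omega_\lambda(d)=\mathcal B(d,d)$ on $C$, where $\mathcal B$ is a continuous symmetric bilinear form whose quadratic form is weakly lower semicontinuous. A Jacobi direction then satisfies $\mathcal B(e,e)=0$. Replacing $d$ by $e+\tau d$ in (9) and letting $\tau\downarrow0$ gives $\mathcal B(e,d)\ge0$ for all $d\in C$. If $C$ is a subspace, $e$ thus lies in the kernel of the second variation, as a classical Jacobi field does. For abnormal multipliers, the absence of Jacobi directions is akin to 2-regularity, for which see [4].

We need variations along $\mathcal N$ that preserve the control constraint at points close to $\bar u(t)$. Let $a$ be regular, with active set $I$ and rank $n_I$. By the constant rank theorem, there is a $C^2$ diffeomorphism $\Theta$ from a neighborhood $O$ of $a$ onto an open cube such that $g_I\circ\Theta^{-1}$ depends only on the first $n_I$ coordinates. We may assume that the other constraints are negative on $O$.

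The regular points form a countable disjoint union of Borel sets $P_1,P_2,\dots$, where $P_i$ lies in a compact subset of the domain of such a chart $\Theta_i$, and all its points have the active set of that chart. When $\bar u(t)\in P_i$, set
$$\Gamma_t(a,v):=\Theta_i^{-1}\big(\Theta_i(a)+\Theta_i'(\bar u(t))v\big).$$
Let $\mathcal T_j:=\{t;\ \bar u(t)\in P_1\cup\dots\cup P_j\}$. For each $j$ there is $\delta>0$ such that the mappings $\Gamma_t$, $t\in\mathcal T_j$, are defined for $|a-\bar u(t)|\le\delta$ and $|v|\le\delta$, with uniformly bounded and uniformly equicontinuous derivatives up to order two.

If $v\in N_t$, the first $n_I$ coordinates of $\Theta_i'(\bar u(t))v$ vanish, so $g_{I_t}(\Gamma_t(a,v))=g_{I_t}(a)$. Thus
$$\Gamma_t(a,0)=a,\qquad D_v\Gamma_t(\bar u(t),0)=\mathrm{Id},\qquad\Gamma_t(a,v)\in U\ \text{ if } a\in U,\ v\in N_t. \tag{10}$$

For $v\in N_t$, let $\xi_t(v):=\frac12D^2_{vv}\Gamma_t(\bar u(t),0)(v,v)$, with value zero if $\bar u(t)$ is not regular. Differentiating $g_i(\Gamma_t(\bar u(t),sv))=0$ twice gives $g_i'\xi_t(v)+\frac12g_i''(v,v)=0$ for $i\in I_t$. Hence, for every multiplier $\lambda$ and a.a. $t$,
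$$\omega_\lambda(t,v)=\lambda h_u\xi_t(v)+\tfrac12\lambda h_{uu}(v,v),\qquad v\in N_t. \tag{11}$$
This is a quadratic form on $N_t$. It is nonnegative by Lemma 3.1, because $\pm v\in T_t$ implies $\lambda h_uv=0$.

Let $\mathcal N^b$ be the dense subspace of $\mathcal N$ formed by the directions whose control is bounded and vanishes outside some $\mathcal T_j$. On it, define the quadratic mapping
$$D(e):=D\big(e,\ t\mapsto\xi_t(v(t))\big).$$
By (11), $\Omega_\lambda=\lambda D$ on $\mathcal N^b\cap\operatorname{Ker}A$. By density, $A\mathcal N^b=A\mathcal N$. We fix a subspace $W\subset\mathcal N^b$ that $A$ maps bijectively onto $A\mathcal N$.

**Lemma 5.3.** *A multiplier satisfies $\operatorname{ind}\lambda\ge c$ if and only if $\lambda D$ is negative definite on a $c$-dimensional subspace of $\mathcal N^b\cap\operatorname{Ker}A$. In particular, $\{\lambda\in M(\rho);\ \operatorname{ind}\lambda<c\}$ is closed.*

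**Proof.** Only the direct implication needs a proof. Let $\Omega_\lambda$ be negative definite on a $c$-dimensional subspace $Z\subset\mathcal N\cap\operatorname{Ker}A$. Let $B_j$ be the part of $\mathcal T_j$ on which the controls of a fixed basis of $Z$ are bounded by $j$. For $e=(v,z_0)\in Z$, set
$$e_j':=(\mathbf 1_{B_j}v,z_0),\qquad e_j:=e_j'-(A|_W)^{-1}Ae_j'\in\mathcal N^b\cap\operatorname{Ker}A.$$
The correction in the finite dimensional space $W$ tends to zero. By dominated convergence, $e_j\to e$ both in $X_2$ and for the seminorm $(\int\omega_\lambda(t,v)\,dt)^{1/2}$, which is finite on $Z$ and on $W$. The quadratic forms $e\mapsto\lambda D(e_j)$ therefore converge to $\Omega_\lambda$ on $Z$. For large $j$ they are negative definite, and the image of $Z$ under $e\mapsto e_j$ is the required subspace. □

### 5.2. Construction of an abnormal multiplier

The use of a penalization to obtain index estimates goes back to Arutyunov, see [3, 4]. Here we penalize near a flat sequence. The cost receives a small weight, which forces the limit multiplier to be abnormal and yields the strict bound $\operatorname{ind}\lambda<c$.

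We use the Borwein–Preiss principle in the form of [9, Ch. 1, Thm. 4.2]. Let $F$ be an extended-valued lower semicontinuous function on a Hilbert space, bounded below, and let $F(x_0)<\inf F+\varepsilon$. For each $\delta>0$ there are $\hat x$ and $\tilde x$ such that $\|\hat x-x_0\|<\delta$, $\|\tilde x-\hat x\|<\delta$, $F(\tilde x)\le F(x_0)$, and $\tilde x$ minimizes $F+\varepsilon\delta^{-2}\|\cdot-\hat x\|^2$.

**Proposition 5.4.** *Assume* (EB) *and $(G_\rho)$, and let $X(\rho)$ contain a flat sequence with direction $e$. Then there is $\lambda=(0,\mu)\in M(\rho)$ such that $|\mu|=1$, $\operatorname{ind}\lambda<c$, and*
$$\lambda D(d,\xi)\ge\lambda Q(d-e)\quad\text{for all simple } d\text{ and all }\xi\in\Xi(d). \tag{12}$$

**Proof.** *Step 1: penalization.* Let $x_k$ be the flat sequence, and consider only large $k$. Choose $\kappa_k\in(0,1)$ with $\kappa_k\to0$ and $\sigma(x_k)<\frac12\kappa_k^3s_k^2$. Define
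$$F_k(x):=\operatorname{dist}(G(x),K)+\kappa_ks_k^{-2}\big(\Psi_0(x)_+\big)^2$$
on $X(\rho)$, and $F_k:=+\infty$ on the rest of $X_2$. This function is nonnegative and lower semicontinuous, and $F_k(x_k)<\kappa_k^3s_k^2$.

Apply the Borwein–Preiss principle with $\varepsilon=\kappa_k^3s_k^2$ and $\delta=\kappa_ks_k$. We get $\hat x_k\in X_2$ and a minimizer $\tilde x_k\in X(\rho)$ of $F_k+\kappa_k\|\cdot-\hat x_k\|^2$ such that
$$\|\hat x_k-x_k\|<\kappa_ks_k,\qquad\|\tilde x_k-\hat x_k\|<\kappa_ks_k,\qquad\Psi_0(\tilde x_k)\le\kappa_ks_k^2. \tag{13}$$
Since $\|\tilde x_k-\bar x\|/s_k\to1$, condition $(G_\rho)$ implies that $G(\tilde x_k)\notin K$.

Let $(\pi_k^0,\pi_k)$ be the projection of $\Psi(\tilde x_k)$ onto $\hat K$. The function
$$\tilde F_k(x):=|G(x)-\pi_k|+\kappa_ks_k^{-2}\big(\Psi_0(x)-\pi_k^0\big)^2+\kappa_k\|x-\hat x_k\|^2$$
majorizes $F_k+\kappa_k\|\cdot-\hat x_k\|^2$ on $X(\rho)$, with equality at $\tilde x_k$. So $\tilde x_k$ minimizes $\tilde F_k$ on $X(\rho)$. The first two terms of $\tilde F_k$ form a function of $\Psi(x)$ that is smooth near $\Psi(\tilde x_k)$. Its gradient there is $\lambda_k=(\lambda_{k0},\mu_k)$, where
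$$\lambda_{k0}=2\kappa_ks_k^{-2}\Psi_0(\tilde x_k)_+\le2\kappa_k^2,\qquad\mu_k^\top=\frac{G(\tilde x_k)-\pi_k}{|G(\tilde x_k)-\pi_k|}.$$
By the properties of the projection onto a convex cone,
$$\lambda_k\in\hat K^-,\qquad\lambda_k\Psi(\tilde x_k)\ge0. \tag{14}$$
Along a subsequence, $\lambda_k\to\lambda=(0,\mu)\in\hat K^-$ with $|\mu|=1$.

*Step 2: the minimum condition.* Fix $k$ and $x=(u,y_0)\in X(\rho)$. For $\tau\in(0,1)$, choose a set $B_\tau$ of measure $\tau T$ carrying the fraction $\tau$ of the integrals of
$$h_{\tilde x_k}(t,u(t))\quad\text{and}\quad|u-\hat u_k|^2-|\tilde u_k-\hat u_k|^2.$$
Let $x^\tau\in X(\rho)$ have control $u$ on $B_\tau$ and $\tilde u_k$ elsewhere, and initial state $(1-\tau)\tilde y_{k0}+\tau y_0$. By Lemma 2.1(i),
$$\Psi(x^\tau)=\Psi(\tilde x_k)+\tau L_{\tilde x_k}(x)+O(\tau^2).$$
Also $\|x^\tau-\hat x_k\|^2\le\|\tilde x_k-\hat x_k\|^2+\tau\|x-\hat x_k\|^2$. Dividing $\tilde F_k(x^\tau)-\tilde F_k(\tilde x_k)\ge0$ by $\tau$ and letting $\tau\downarrow0$, we obtain
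$$\lambda_kL_{\tilde x_k}(x)\ge-\kappa_k\|x-\hat x_k\|^2\quad\text{for all } x\in X(\rho). \tag{15}$$
As $k\to\infty$, the states and costates at $\tilde x_k$ converge uniformly and $\tilde u_k\to\bar u$ in $L^1$. Hence $\lambda L(x)\ge0$ on $X(\rho)$. Since $y_0$ is arbitrary, $\lambda b=0$. By measurable selection, $\lambda\in M(\rho)$.

*Step 3: proof of (12).* Let $d$ be simple and $\xi\in\Xi(d)$. Let $x_k'$ be the corresponding point of Lemma 3.2(i) for $s=s_k$. It belongs to $X(\rho)$, and by (13),
$$\|x_k'-\hat x_k\|=O(s_k),\qquad(x_k'-\tilde x_k)/s_k\rightharpoonup d-e.$$
Using Lemma 2.1(ii), (14) and (15), we get
$$\begin{aligned}\lambda_k\Psi(x_k')&=\lambda_k\Psi(\tilde x_k)+\lambda_kL_{\tilde x_k}(x'_k)+s_k^2\lambda Q(d-e)+o(s_k^2)\\&\ge s_k^2\lambda Q(d-e)+o(s_k^2).\end{aligned}$$
On the other hand $\lambda_kAd\le0$, so (6) gives $\lambda_k\Psi(x_k')\le s_k^2\lambda D(d,\xi)+o(s_k^2)$. This proves (12).

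*Step 4: smooth variations of $\tilde x_k$.* Suppose that $\operatorname{ind}\lambda\ge c$. By Lemma 5.3, $\lambda D$ is negative definite on a $c$-dimensional subspace $Z\subset\mathcal N^b\cap\operatorname{Ker}A$. Set $Y:=Z\oplus W$. The controls of the elements of $Y$ vanish outside a common set $\mathcal T_j$. Let $\delta<\rho$ be a corresponding radius for the mappings $\Gamma_t$.

For small $d=(v,z_0)\in Y$, define $\tilde x_k[d]$ as follows. Its initial state is $\tilde y_{k0}+z_0$. Its control is $\Gamma_t(\tilde u_k(t),v(t))$ if $t\in\mathcal T_j$ and $|\tilde u_k(t)-\bar u(t)|\le\delta$, and $\tilde u_k(t)$ otherwise. By (10), $\tilde x_k[0]=\tilde x_k$ and $\tilde x_k[d]\in X(\rho)$.

The mapping $d\mapsto\tilde x_k[d]$ is $C^2$ with values in $X_\infty$, and its first two derivatives at zero are bounded uniformly in $k$. The set $\{|\tilde u_k-\bar u|>\delta\}$ has measure $O(s_k^2)$. Hence, for the norm $\|\cdot\|_1$ and uniformly over unit vectors $d\in Y$, the first derivative in the direction $d$ is $d+O(s_k)$, and the second one tends to $(2\xi_t(v(t)),0)$.

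Set $\psi_k(d):=\Psi(\tilde x_k[d])$, and write $\psi_k'(0)=A_k=(A_k^0,A_k^G)$. We have
$$A_k=A|_Y+O(s_k),\qquad\psi_k''(0)(d,d)\to2D(d)\ \text{ uniformly for unit } d\in Y. \tag{16}$$
Indeed, the coefficients of $\Psi'(\tilde x_k)$ are $b_{\tilde x_k}$ and the control derivatives of the Hamiltonians along $\tilde x_k$. They are bounded, and differ by $O(s_k)$ in $L^1$ from those at $\bar x$. The coefficients of $\Psi''(\tilde x_k)$ are the second derivatives of the Hamiltonians and of the endpoint functions. These, and the coefficients of the linearized state equation, are bounded and converge in measure. So (16) follows from the chain rule, Gronwall's lemma and dominated convergence.

The function $d\mapsto\tilde F_k(\tilde x_k[d])$ has a local minimum at zero. By (13), the first-order condition gives
$$\lambda_kA_k=O(s_k). \tag{17}$$
The Hessian of the Euclidean norm at $G(\tilde x_k)-\pi_k$ vanishes in the direction $\mu_k^\top$. For unit vectors $d\in Y$ with $A_k^Gd\in\mathbb R\mu_k^\top$, the second-order condition therefore gives
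$$0\le\lambda_k\psi_k''(0)(d,d)+2\kappa_ks_k^{-2}(A_k^0d)^2+O(\kappa_k). \tag{18}$$

*Step 5: counting dimensions.* We claim that there are unit vectors $d_k\in Y$ and numbers $\tau_k$ such that
$$A_k^Gd_k=\tau_k\mu_k^\top,\qquad A_kd_k=O(s_k). \tag{19}$$
The first relation amounts to $r-1$ linear equations on $d_k$. The dimension of $A\mathcal N$ is either $r-c+1$ or $r-c$.

In the first case $\dim Y=r+1$, and we can also impose $A_k^0d_k=0$. Then $\tau_k=\lambda_kA_kd_k=O(s_k)$ by (17).

In the second case $\dim Y=r$, so the $r-1$ equations still have a unit solution. There is a row vector $\hat\mu$ such that $\Psi_0'(\bar x)=\hat\mu G'(\bar x)$ on $\mathcal N$. By (16),
$$A_k^0d_k=\tau_k\hat\mu\mu_k^\top+O(s_k).$$
Relation (17) becomes $\tau_k(1+\lambda_{k0}\hat\mu\mu_k^\top)=O(s_k)$. Since $\lambda_{k0}\to0$, we get $\tau_k=O(s_k)$. This proves (19) in both cases.

Let $d$ be a cluster point of $d_k$. By (16) and (19), $Ad=0$, so $d$ is a unit vector of $Z$. By (19), the middle term of (18) at $d_k$ is $O(\kappa_k)$. Passing to the limit gives $\lambda D(d)\ge0$, contrary to the choice of $Z$. Hence $\operatorname{ind}\lambda<c$. □

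## 6. Characterization of quadratic growth of the cost

### 6.1. Weak and bounded strong growth

**Definition 6.1.** Let $\lambda$ be an abnormal multiplier with $\operatorname{ind}\lambda<c$.

(i) It is *locally exceptional* if it belongs to none of the sets $M^+(\rho)$, or has a Jacobi direction.

(ii) Suppose that $\lambda\in M(\rho)$ for all $\rho$. It is *globally exceptional* if $\lambda\notin M^+(\rho)$ for some $\rho$, or if it has a Jacobi direction.

No other multiplier is called exceptional.

**Theorem 6.2.** *Let $\bar w$ be a feasible point of* (P) *satisfying* (EB).

a) *If there is no locally exceptional multiplier, then weak quadratic growth holds if and only if $(S_\rho)$ holds for some $\rho>0$.*

b) *If there is no globally exceptional multiplier, then bounded strong quadratic growth, Pontryagin quadratic growth, and the validity of $(S_\rho)$ for all $\rho>0$ are equivalent.*

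*In both cases, the second-order condition implies growth without any assumption on exceptional multipliers.*

**Proof.** a) By Proposition 4.3, $(S_\rho)$ implies $(V_\rho)$, hence $(G_\rho)$ and weak quadratic growth.

Conversely, let $(G_\rho)$ hold, and suppose that $(S_{\rho'})$ fails for every $\rho'>0$. Then so does $(V_{\rho'})$. We can thus choose $x_k\in X(\rho/k)$ with $0<s_k<1/k$ and $\sigma(x_k)\le s_k^2/k$. A subsequence is flat, with some direction $e$, and its controls converge uniformly to $\bar u$.

Let $\lambda$ be given by Proposition 5.4. By (12) and Lemma 3.2, inequality (9) holds. If $\lambda$ belongs to no set $M^+(\rho')$, it is locally exceptional. Otherwise Lemma 4.2 applies to this single multiplier. It shows that $e\in C\setminus\{0\}$, and gives $e^l\in C$ with $e^l\rightharpoonup e$ and $\limsup_l\Omega_\lambda(e^l)\le0$. By (9),
$$\Omega_\lambda(e^l)\ge\lambda Q(e^l-e)\to0.$$
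So $e$ is a Jacobi direction, and $\lambda$ is again locally exceptional. This contradicts the hypothesis.

b) Let $(S_\rho)$, and hence $(G_\rho)$, hold for all $\rho$. Suppose that bounded strong growth fails. Then, for some $\rho$, there are feasible $x_k\in X(\rho)$ with $y_k\to\bar y$ uniformly and $\Psi_0(x_k)<\|x_k-\bar x\|^2/k$. Take $\alpha>0$ and $\lambda\in M_\alpha(\rho)$. By Lemma 2.1(i),
$$\alpha\|u_k-\bar u\|_2^2\le\lambda L(x_k)=\lambda\Psi(x_k)+o(1)\le\lambda_0\Psi_0(x_k)+o(1)\le o(1).$$
Thus $x_k\to\bar x$ in $X_2$, contradicting $(G_\rho)$. So bounded strong growth holds, and it obviously implies Pontryagin growth.

Finally, let $(G_\rho)$ hold for all $\rho$, and suppose that $(S_{\rho_0})$ fails. Fix a flat sequence in $X(\rho_0)$, with direction $e$. For $\rho\ge\rho_0$, the multipliers satisfying the conclusions of Proposition 5.4 form a nonempty set, which is compact by Lemma 5.3. These sets decrease as $\rho$ increases, so they have a common element $\lambda$. Either $\lambda\notin M^+(\rho_0)$, or the argument of a) shows that $e$ is a Jacobi direction of $\lambda$. In both cases $\lambda$ is globally exceptional, a contradiction. □

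### 6.2. Two classes of problems

Robinson's condition, in the form [8, (61)], requires that the derivative of the first $r_1$ components of $G$ be onto. It also requires a direction $\bar e=(\bar v,\bar z_0)\in X_\infty$ in the kernel of this derivative, and $\beta>0$, such that
$$g_i(\bar u)+g_i'\bar v\le-\beta\ \text{ a.e.}\quad(1\le i\le q),\qquad G_i'(\bar x)\bar e\le-\beta\quad(i>r_1).$$

**Corollary 6.3.** *Under Robinson's condition, both characterizations of Theorem 6.2 hold.*

**Proof.** The Mangasarian–Fromovitz condition holds at $\bar u(t)$ for a.a. $t$, so (EB) holds. Let $\lambda=(0,\mu)$ be a multiplier. Since $\bar v(t)\in T_t$,
$$0\le\int_0^T\lambda h_u\bar v\,dt=\mu G'(\bar x)\bar e\le-\beta\sum_{i>r_1}\mu_i.$$
Hence $\mu_i=0$ for $i>r_1$, and $\lambda h_u\bar v=0$ a.e. The linear form $\lambda h_u$ is nonnegative on $T_t$ and vanishes at the interior point $\bar v(t)$, so it is zero. Thus $\mu G'(\bar x)=0$, and surjectivity gives $\mu=0$. There is therefore no abnormal multiplier. □

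In this setting the sets $\Lambda_t(\lambda)$ are uniformly bounded, since $\beta\sum_i\nu_i\le\lambda h_u\bar v$. Also $0\notin M_\alpha(\rho)$, because $\bar u(t)$ is not isolated in $U$. If the special qualification condition [8, (80)] holds as well, then by [8, Lemma 4.3] all nonzero multipliers are positive multiples of one vector $(1,\bar\mu)$. The validity of $(S_\rho)$ for some $\rho$ then reduces to conditions (134) and (136) of [8], and we recover [8, Thm. 5.5].

The next result covers abnormal trajectories of any corank. Its proof is the classical argument relating finite index to the Goh condition, see [2].

**Corollary 6.4.** *Let $f(u,y)=f_0(y)+\sum_{i=1}^mu_if_i(y)$. Assume* (EB), *and that no nonzero $\mu\in K^-$ satisfies $\mu\Phi'(\bar\eta)=0$. Suppose that, for all $t$ in a set $E$ of positive measure, $g(\bar u(t))<0$ and the vectors*
$$f_i(\bar y(t)),\qquad[f_i,f_j](\bar y(t)),\qquad1\le i,j\le m,$$
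*span $\mathbb R^n$. Then every abnormal multiplier has infinite index, and both characterizations of Theorem 6.2 hold.*

**Proof.** Let $\lambda=(0,\mu)$ be abnormal, with costate $p$. If $p$ vanished at some time, it would vanish identically. The endpoint relations would then give $\mu\Phi'(\bar\eta)=0$, which is excluded.

For a.a. $t\in E$ we have $pf_i(\bar y)=0$ for $1\le i\le m$. Hence $p[f_i,f_j](\bar y)\ne0$ for some $i,j$, which means that the matrix $S(t):=(pf_i'(\bar y)f_j(\bar y))_{i,j}$ is not symmetric. Fix a density point $\tau\in(0,T)$ of $E$ with this property.

For $\varphi\in C_c^\infty((0,1);\mathbb R^m)$, consider the direction $e_\varepsilon\in\mathcal N$ with zero initial state and control $\mathbf 1_E(t)\dot\varphi((t-\tau)/\varepsilon)$. Its linearized state is, uniformly in $t$,
$$z(t)=\varepsilon\sum_jf_j(\bar y(\tau))\,\varphi_j\big((t-\tau)/\varepsilon\big)+o(\varepsilon).$$
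Therefore
$$\lambda Q(e_\varepsilon)=\varepsilon^2\int_0^1\dot\varphi^\top S(\tau)\varphi\,ds+o(\varepsilon^2).$$
Since $S(\tau)$ is not symmetric, the last integral is nonzero for some $\varphi$. It changes sign under time reversal, and is unchanged when $\varphi$ is compressed into a subinterval. Copies with disjoint supports thus span subspaces of arbitrarily large dimension on which it is negative definite.

For small $\varepsilon$, the corresponding subspaces of $\mathcal N$ are negative for $\lambda Q$. Intersecting with $\operatorname{Ker}A$ lowers the dimension by at most $r+1$. As $\omega_\lambda(t,\cdot)=0$ for a.a. $t\in E$, we conclude that $\operatorname{ind}\lambda=\infty$. □

### 6.3. Examples

The first example shows that, once the multiplier is not unique, the supremum in $(S_\rho)$ cannot be extended to all Lagrange multipliers. It uses the same concentration effect as [13, Example 4.1].

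**Example 6.5.** Let $T=1$, $m=1$, $g(u)=-u$, and
$$\dot y_1=1,\qquad\dot y_2=y_1u+u^2,\qquad\dot y_3=y_1u-3u^2,\qquad\dot y_4=\dot y_5=0.$$
Minimize $y_5(0)$ subject to $y_1(0)=y_2(0)=y_3(0)=0$ and
$$y_2(1)-y_4(0)^2\le y_5(0),\qquad y_3(1)+y_4(0)^2\le y_5(0).$$
Robinson's condition holds at $\bar x=0$. The normalized Lagrange multipliers give weights $1-\theta$ and $\theta$ to the two inequalities, with $\theta\in[0,1]$, and
$$\lambda h(t,a)=ta+(1-4\theta)a^2.$$
In a critical direction only $z_4(0)$ can be nonzero, and the second variation is $(2\theta-1)z_4(0)^2$. So the Hamiltonian has quadratic growth for $\theta=0$, and the second variation is coercive for $\theta=1$.

Nevertheless $\bar w$ is not a weak minimum. The choice $u=\varepsilon\mathbf 1_{(0,\varepsilon^2)}$, $y_4(0)^2=2\varepsilon^4$, $y_5(0)=\frac12\varepsilon^5-\varepsilon^4$ is feasible and has negative cost for small $\varepsilon>0$.

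The next example is abnormal for every horizon, and the theorem covers all horizons but one.

**Example 6.6.** Let $U=\mathbb R$, $\theta\in\{0,1\}$, and
$$\dot y_1=u,\qquad\dot y_2=u^2-y_1^2+\theta y_1^4,\qquad y(0)=y(T)=0.$$
Take $\bar w=0$ and any cost with $\Psi_0'(\bar x)=0$. The corank is one. Up to a positive factor there is one abnormal multiplier, for which
$$\lambda h(t,a)=a^2,\qquad\Omega_\lambda(e)=\int_0^T(\dot z_1^2-z_1^2)\,dt,\qquad z_1(0)=z_1(T)=0.$$
For $T<\pi$ it has no Jacobi direction, by Remark 5.2. For $T>\pi$ its index is positive. So Theorem 6.2 applies whenever $T\ne\pi$.

Let now $T=\pi$ and $J=-\int_0^Tu^2dt$. If $\theta=1$, Wirtinger's inequality shows that $\bar w$ is the only feasible point, so quadratic growth holds. If $\theta=0$, the trajectories with $y_1=s\sin t$ are feasible and $\bar w$ is not a weak minimum. The two problems have the same $h$, $b$ and $Q$.

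The last example shows that the index bound is optimal.

**Example 6.7.** Fix $c\ge1$. Let $T=1$, $\dot y=u$ and $y(0)=0$, with no control constraint. Write $y(1)=(\zeta,a,\gamma)$, where $\zeta\in\mathbb R$, $a\in\mathbb R^{c-1}$ and $\gamma=(\gamma_0,\dots,\gamma_{c-1})\in(\mathbb R^c)^c$. For $\theta\in\{0,1\}$, minimize
$$\int_0^1|u|^2dt+2|a|^2-2\zeta^2$$
subject to
$$\zeta a_i+\gamma_0\cdot\gamma_i=0\quad(1\le i<c),\qquad|\gamma|^2-|a|^2+\theta\zeta^4=0.$$
At $\bar w=0$ the corank is $c$. The abnormal multipliers are given by nonzero weights $(\mu_1,\dots,\mu_c)$ on these constraints. Writing $z(1)=(\zeta,a,\gamma)$, their second variation is
$$\sum_{i<c}\mu_i(\zeta a_i+\gamma_0\cdot\gamma_i)+\mu_c(|\gamma|^2-|a|^2).$$
If $\mu_c>0$, it is negative definite on $\{\zeta=0,\ \gamma=0\}$, of dimension $c-1$. If $\mu_c\le0$, it is negative definite on $\{\zeta=0,\ a=0,\ \gamma_i=-\mu_i\gamma_0\text{ for }1\le i<c\}$, of dimension $c$. So every abnormal multiplier has index at least $c-1$.

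For $\theta=1$, feasibility implies $|\gamma|^2+\zeta^4=|a|^2$ and $|\zeta||a|\le|\gamma|^2$. Hence $|\zeta|\le|a|$ and $J\ge\|u\|_2^2$, so quadratic growth holds. For $\theta=0$, the constant control $(\zeta,0,0)$ is feasible and has cost $-\zeta^2$, so $\bar w$ is not a weak minimum.

Condition $(S_\rho)$ does not depend on $\theta$. It therefore fails for every $\rho$ also when $\theta=1$. Thus, for each $c\ge1$, both parts of Theorem 6.2 become false if $\operatorname{ind}\lambda<c$ is replaced by $\operatorname{ind}\lambda<c-1$ in Definition 6.1.

## References

[1] A. A. Agrachev, M. Motta: Second order optimality conditions for piecewise regular extremals in optimal control, arXiv:2607.10434 (2026).

[2] A. A. Agrachev, A. V. Sarychev: Abnormal sub-Riemannian geodesics: Morse index and rigidity, Ann. Inst. Henri Poincaré, Anal. Non Linéaire 13 (1996) 635–690.

[3] A. V. Arutyunov: Second-order conditions in extremal problems. The abnormal points, Trans. Amer. Math. Soc. 350 (1998) 4341–4365.

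[4] A. V. Arutyunov: Smooth abnormal problems in extremum theory and analysis, Russ. Math. Surv. 67 (2012) 403–457.

[5] E. J. Balder: A unifying note on Fatou's lemma in several dimensions, Math. Oper. Res. 9 (1984) 267–275.

[6] M. Benko, H. Gfrerer, J. J. Ye, J. Zhang, J. Zhou: Second-order optimality conditions for general nonconvex optimization problems and variational analysis of disjunctive systems, arXiv:2203.10015 (2022).

[7] J. F. Bonnans, X. Dupuis, L. Pfeiffer: Second-order sufficient conditions for strong solutions to optimal control problems, ESAIM Control Optim. Calc. Var. 20 (2014) 704–724.

[8] J. F. Bonnans, N. P. Osmolovskiĭ: Second-order analysis of optimal control problems with control and initial-final state constraints, J. Convex Analysis 17 (2010) 885–913.

[9] F. H. Clarke, Yu. S. Ledyaev, R. J. Stern, P. R. Wolenski: Nonsmooth Analysis and Control Theory, Springer, New York (1998).

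[10] E. S. Levitin, A. A. Milyutin, N. P. Osmolovskiĭ: Higher order conditions for local minima in problems with constraints, Russ. Math. Surv. 33(6) (1978) 97–168.

[11] N. P. Osmolovskiĭ: Second-order sufficient optimality conditions for control problems with linearly independent gradients of control constraints, ESAIM Control Optim. Calc. Var. 18 (2012) 452–482.

[12] N. P. Osmolovskiĭ: Necessary second-order conditions for a weak local minimum in a problem with endpoint and control constraints, J. Math. Anal. Appl. 457 (2018) 1613–1633.

[13] N. P. Osmolovskiĭ, V. M. Veliov: Strong metric subregularity of the optimality mapping and second-order sufficient optimality conditions in extremal problems with constraints, arXiv:2411.09395 (2024).

[14] R. T. Rockafellar, R. J.-B. Wets: Variational Analysis, Springer, Berlin (1998).

[15] G. Wachsmuth: A guided tour of polyhedric sets, J. Convex Analysis 26 (2019) 153–188.
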